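\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}_\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Consistency for\\ Profile Likelihood Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biclustering sorts the rows and the columns of a data matrix into groups at the
same time. Flynn and Perry proved that maximizing a profile likelihood does this
consistently, even for sparse data and a misspecified likelihood. We give a short,
self-contained proof of their theorem. One exponential inequality controls the
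noise, one Taylor expansion controls the fitted means, and the triangle inequality
controls the labels. The proof needs no truncation, no Bernstein inequality and no
population criterion. It also removes the Lindeberg and third-derivative
conditions, and it gives a rate of convergence.
\end{abstract}

\section{Introduction}

Consider a matrix $X=[X_{ij}]$ whose rows and columns both fall into a few unknown
groups. The entry $X_{ij}$ might record how legislator $i$ voted on motion $j$, or
how strongly gene $j$ is expressed in subject $i$. Recovering the two groupings
together is the biclustering problem, which goes back to Hartigan~\cite{hartigan}.

Flynn and Perry~\cite{fp} proposed to solve this problem by maximizing a profile
likelihood, and they proved that the proportions of mislabeled rows and columns
tend to zero. Their theorem allows the likelihood to be wrong and the data to be
sparse, heteroscedastic and heavy-tailed. Its proof has several layers. The entries
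are truncated and recentered under a Lindeberg condition, so that Bernstein's
inequality applies. The criterion is then approximated uniformly by a population
criterion, a function of two confusion matrices. A perturbation analysis shows that
the maxima of this function are well separated, and a last step transfers the
conclusion back to the sample.

Our first contribution is a direct proof. We compare the fitted mean matrix with
the true one, and we read off the labels from the rows and columns of the fit. The
argument has three short steps, and it uses nothing beyond Taylor's theorem and the
inequalities of Jensen and Markov. Our second contribution comes with no extra
work: two of the six original conditions can be dropped, and the expected error
obeys a finite-sample bound that depends on the noise only through its average
variance.

The population criterion method comes from Bickel and Chen~\cite{bc} and remains in
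use; see Arts~\cite{arts} for a recent version, for Poisson networks, that obtains
the separation by compactness. We know of no proof other than the original that
covers the full setting of~\cite{fp}. The closest later results are more
specialized. Gao, Lu, Ma and Zhou~\cite{gao} and Wang and Zeng~\cite{wz} treat
least squares with sub-Gaussian noise, and Brault, Keribin and
Mariadassou~\cite{bkm} treat correctly specified models.

Each of our steps has a precedent. The noise bound is an estimate of the cut norm,
which Gu\'edon and Vershynin~\cite{gv} used for sparse community detection. The
estimate itself is known. It follows from Gittens and
Tropp~\cite[Corollary~2]{gt}, who use symmetrization and Rademacher comparison,
and, up to a constant, from Nemirovski's inequality~\cite{dgvw}. We prove it in a
few lines by the self-normalization device of Bercu and
Touati~\cite[Lemma~2.1]{bt}; see also Delyon~\cite{delyon}. The second step is a
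``basic inequality'' in the sense of van de Geer~\cite{vdg}. Such inequalities are
used for squared error in~\cite{gao,wz}, and ours reflects the Bregman divergence
view of biclustering in Banerjee et al.~\cite{banerjee}. The third step is a
variant of the $k$-means argument from spectral clustering, as in Lei and
Rinaldo~\cite[Lemma~5.3]{lr}. What we add is the observation that elementary forms
of these ideas prove the whole theorem.

Section~\ref{S:setup} sets up the problem and Section~\ref{S:heuristic} outlines
the argument. Section~\ref{S:results} states the results, and
Section~\ref{S:discussion} closes with some remarks. Appendix~\ref{S:proofs}
contains the complete proofs.

\section{Estimation problem and criterion functions}\label{S:setup}

We use the model of~\cite{fp}. Row $i$ of the $m\times n$ matrix $X$ has a class
$c_i\in\{1,\dots,K\}$, and column $j$ has a class $d_j\in\{1,\dots,L\}$. Given the
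classes, the entries are independent, with means
\[
  \E(X_{ij}\mid c,d)=\mu_{c_id_j}
\]
for an unknown $K\times L$ matrix $M=[\mu_{ab}]$. The numbers $K$ and $L$ are known.

A labeling $(g,h)$ gives a label $g_i\in\{1,\dots,K\}$ to each row and a label
$h_j\in\{1,\dots,L\}$ to each column. Its \emph{blocks} are the rectangles
$\{i:g_i=k\}\times\{j:h_j=l\}$. Write $\hat p_k$ and $\hat q_l$ for the proportions
of rows labeled $k$ and columns labeled $l$, and $\bar X_{kl}$ for the mean of $X$
over block $(k,l)$. The profile likelihood criterion is
\begin{equation}\label{E:F}
  F(g,h)=\sum_{k,l}\hat p_k\,\hat q_l\,f(\bar X_{kl}/\rho),
\end{equation}
where $f$ is a smooth convex function (two continuous derivatives suffice here) and
$\rho>0$ is the scale of the means. For example, $f(x)=x^2/2$ comes from the
Gaussian likelihood and $f(x)=x\log x-x$ from the Poisson. No relation between $f$
and the distribution of the data is assumed.

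The estimator $(\hat g,\hat h)$ is any maximizer of $F$ over
\[
  \J=\{(g,h):\hat p_k>\varepsilon\text{ and }\hat q_l>\varepsilon
       \text{ for all }k,l\}.
\]
If an argument in~\eqref{E:F} falls outside the domain of $f$, then $F$ may be given
any value; the proof never uses such values. The proportion of mislabeled rows is
\[
  \err(g)=\min_\pi\frac1m\,\#\{i:c_i\ne\pi(g_i)\},
\]
where $\pi$ runs over the permutations of $\{1,\dots,K\}$. The row confusion matrix
$C(g)$ has entries $C_{ak}=m^{-1}\#\{i:c_i=a,\ g_i=k\}$. For columns, $\err(h)$ and
$D(h)$ are defined in the same way.

\section{Heuristic justification}\label{S:heuristic}

This section is an informal guide, and nothing later depends on it. Split the
scaled data into signal and noise, $X/\rho=A+Z$. Let $B$ be the fitted matrix,
obtained by averaging $X/\rho$ over each block of $(\hat g,\hat h)$.

\begin{proposition}[informal]
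The noise has a small mean on every large rectangle.
\end{proposition}

There are exponentially many rectangles, and a noise entry $x$ may have no
exponential moment. However, $e^{x-x^2}$ is bounded. The price of inserting the
squares is at most $\sum Z_{ij}^2$, whichever rectangle we look at, so it is paid
only once. Lemma~\ref{L:noise} is the precise statement.

\begin{proposition}[informal]
The fitted matrix $B$ is close to the signal $A$.
\end{proposition}

By convexity, the average of $f(A)$ exceeds that of $f(B)$ by a multiple of the
mean squared difference, up to noise. The first average is nearly $F(c,d)$, and the
second is $F(\hat g,\hat h)\ge F(c,d)$. So the difference must be small; see
Proposition~\ref{P:fit}.

\begin{proposition}[informal]
If $B$ is close to $A$, then most labels are correct.
\end{proposition}

The matrix $A$ has $K$ well-separated kinds of row, and $B$ has one kind for each
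label. Match each label with the nearest row of $A$. Every row that is matched
wrongly then contributes a fixed amount to the squared distance; see
Proposition~\ref{P:labels}.

\section{Rigorous theoretical results}\label{S:results}

The asymptotic framework is that of~\cite[Section~4]{fp}. We let $n\to\infty$ with
$n/m\to\gamma\in(0,\infty)$, keeping $K$, $L$ and $f$ fixed. The classes may be fixed
or random, and their proportions converge almost surely to positive limits $p_a$ and
$q_b$. Both $M$ and $\rho$ may depend on $n$, with $M/\rho\to M_0$. Let $\mathcal M$
be a neighborhood of the smallest interval $\mathcal M_0$ containing the entries
of~$M_0$.

\subsection{Assumptions}

We need four of the six conditions in~\cite{fp}, and we keep their numbers.
\begin{itemize}
\item[(C1)] The rows of $M_0$ are distinct, and so are its columns.
\item[(C2)] $f''>0$ on $\mathcal M$.
\item[(C4)] $\limsup_n\,(\rho mn)^{-1}\sum_{i,j}\E(X_{ij}-\mu_{c_id_j})^2<\infty$.
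\item[(C5)] $\rho\sqrt{mn}\to\infty$.
\end{itemize}
The two that we omit are (C3), that $f'''$ is bounded on $\mathcal M$, and the
Lindeberg condition (C6), that for every $t>0$,
\[
  \frac1{\rho^2mn}\sum_{i,j}\E\bigl[(X_{ij}-\mu_{c_id_j})^2;\
     |X_{ij}-\mu_{c_id_j}|>t\rho\sqrt{mn}\,\bigr]\to0 .
\]
Condition (C5) is printed in~\cite{fp} with a $\limsup$, but the proof there uses it
as a limit. It has to be read that way: Appendix~\ref{S:limsup} shows that
otherwise no estimator need be consistent. Under the $\limsup$ version, our proof
gives the conclusion along every subsequence on which $\rho\sqrt{mn}\to\infty$.

\begin{theorem}[Flynn and Perry's theorem, without (C3) and (C6)]\label{T:main}
Let $\varepsilon>0$ be smaller than every $p_a$ and every $q_b$, and let
$(\hat g,\hat h)$ maximize $F$ over $\J$. Under \textup{(C1)}, \textup{(C2)},
\textup{(C4)} and \textup{(C5)},
\[
  \max\{\err(\hat g),\err(\hat h)\}=O_P\bigl((\rho n)^{-1/2}\bigr).
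\]
In particular, both error rates tend to zero in probability, and every limit point
(in probability or in distribution) of $C(\hat g)$ or $D(\hat h)$ is a diagonal
matrix with its columns permuted.
\end{theorem}

The theorem follows from a bound that holds for each $m$ and $n$.

\begin{theorem}\label{T:finite}
Fix classes $(c,d)\in\J$, and let $\delta,\eta,\beta,\kappa>0$ be such that
\begin{itemize}
\item[\textup{(a)}] any two rows of $M/\rho$ differ by at least $\delta$ in some
  coordinate, and so do any two columns;
\item[\textup{(b)}] $|f'|\le\beta$ and $f''\ge\kappa$ on an interval $I$ that
  contains every point within distance $\eta$ of an entry of $M/\rho$.
\end{itemize}
Put $\Gamma=\max\{1/\eta,\ 16\beta/(\kappa\varepsilon^2\delta^2)\}$ and
$v=(\rho mn)^{-1}\sum_{i,j}\operatorname{Var}X_{ij}$. If $(\hat g,\hat h)$ maximizes
$F$ over $\J$, then
\[
  \E\max\{\err(\hat g),\err(\hat h)\}
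  \le\frac{4\Gamma}{\varepsilon^2}\sqrt{\frac{v\,(m+n)}{\rho\,mn}}\,.
\]
\end{theorem}

\section{Discussion}\label{S:discussion}

Our proof shares two ingredients with the original: a sum over exponentially many
rectangles, and the quadratic lower bound for a convex function. The savings come
from two choices. Subtracting squares in the exponent handles heavy tails and
sparsity together, so nothing has to be truncated or recentered. Working with
$m\times n$ matrices turns the identification of the classes into a
nearest-neighbor argument, so no function of the confusion matrices has to be
analyzed.

The proof uses the maximizer only through the inequality
$F(\hat g,\hat h)\ge F(c,d)$. It therefore applies to any labeling in $\J$ that
scores at least as well as the truth. We do not claim that the rate is optimal.

\appendix
\section{Proofs and additional theoretical results}\label{S:proofs}

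\subsection{Proof of the consistency theorem}

\subsubsection{Noise on rectangles}

\begin{lemma}\label{L:noise}
Let $Z$ be an $m\times n$ matrix with independent, mean-zero entries, and put
\[
  V=\sum_{i,j}\E Z_{ij}^2,\qquad
  \Delta=\max_{S,T}\Bigl|\sum_{(i,j)\in S\times T}Z_{ij}\Bigr|,
\]
where $S$ runs over sets of rows and $T$ over sets of columns. Then
$\E\Delta\le4\sqrt{(m+n)V}$.
\end{lemma}

\begin{proof}
We may assume $0<V<\infty$. For real $x$ we have $e^{-x+x^2}\ge1-x+x^2>0$ and
$(1-x+x^2)(1+x+x^2)=1+x^2+x^4\ge1$. Hence
\[
  e^{x-x^2}\le1+x+x^2 .
\]
Let $Q=\sum_{i,j}Z_{ij}^2$ and $\lambda>0$. For each rectangle and each sign,
independence gives
\[
  \E\exp\Bigl(\pm\lambda\sum_{S\times T}Z_{ij}-\lambda^2Q\Bigr)
  \le\prod_{S\times T}\E\,e^{\pm\lambda Z_{ij}-\lambda^2Z_{ij}^2}
  \le\prod_{S\times T}\bigl(1+\lambda^2\E Z_{ij}^2\bigr)
  \le e^{\lambda^2V}.
\]
There are $2^{m+n+1}\le e^{2(m+n)}$ choices of $S$, $T$ and the sign. Using Jensen's
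inequality, and then bounding the maximum over these choices by their sum, we get
\[
  \lambda\E\Delta-\lambda^2V\le\log\E\,e^{\lambda\Delta-\lambda^2Q}
  \le2(m+n)+\lambda^2V .
\]
Take $\lambda=\sqrt{(m+n)/V}$.
\end{proof}

\subsubsection{Fitted means}

The next two propositions are deterministic, and they assume the setting of
Theorem~\ref{T:finite}. Functions and products of $m\times n$ matrices are taken
entry by entry, and $\av{\cdot}$ denotes the average of all $mn$ entries. Put
\[
  A_{ij}=\mu_{c_id_j}/\rho,\qquad Z=X/\rho-A,\qquad
  r=\frac{\Delta}{\varepsilon^2mn},
\]
with $\Delta$ as in Lemma~\ref{L:noise}. A block of a labeling in $\J$ has more than
$\varepsilon^2mn$ entries, so the mean of $Z$ over it is at most $r$ in absolute
value. Replace each entry of $X/\rho$ by the mean of its block, and call the result
$B$ for the labeling $(\hat g,\hat h)$ and $B^*$ for $(c,d)$. Then
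$F(\hat g,\hat h)=\av{f(B)}$ and $F(c,d)=\av{f(B^*)}$.

\begin{proposition}\label{P:fit}
If $r\le\eta$, then $\av{(A-B)^2}\le4\beta r/\kappa$.
\end{proposition}

\begin{proof}
Every entry of $B$ or $B^*$ is within $r$ of an average of entries of $A$, so it
lies in $I$. By Taylor's theorem,
\[
  \frac\kappa2\av{(A-B)^2}\le\bigl\{\av{f(A)}-\av{f(B)}\bigr\}+\av{f'(B)(B-A)}.
\]
Both terms on the right are at most $\beta r$. For the first, maximality gives
$\av{f(B)}\ge\av{f(B^*)}$, and $\av{f(B^*)}\ge\av{f(A)}-\beta r$ because
$|B^*_{ij}-A_{ij}|\le r$ for all $i,j$. For the second, on each block of
$(\hat g,\hat h)$ the factor $f'(B)$ is constant and $B-A$ has the same mean as~$Z$.
\end{proof}

\subsubsection{Labels}

\begin{proposition}\label{P:labels}
Both $\err(\hat g)$ and $\err(\hat h)$ are at most
$4\av{(A-B)^2}/(\varepsilon^2\delta^2)$.
\end{proposition}

\begin{proof}
Let $u_a\in\mathbb R^n$ be the common row of $A$ in class $a$, and let $w_k$ be the
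common row of $B$ with label $k$. Each column class has more than $\varepsilon n$
members, so (a) gives $\|u_a-u_{a'}\|\ge\delta\sqrt{\varepsilon n}$ for $a\ne a'$,
in the Euclidean norm. For each $k$, choose $\pi(k)$ so that $u_{\pi(k)}$ is nearest
to $w_k$. If row $i$ has label $k$ and class $a\ne\pi(k)$, then
\[
  \delta\sqrt{\varepsilon n}\le\|u_a-w_k\|+\|w_k-u_{\pi(k)}\|\le2\|u_a-w_k\|,
\]
and $u_a-w_k$ is row $i$ of $A-B$. Squaring and summing shows that the proportion
$t$ of such rows satisfies $t\le4\av{(A-B)^2}/(\varepsilon\delta^2)$.

If $\pi$ is a permutation, then $\err(\hat g)\le t\le t/\varepsilon$. If it is not,
then some class lies outside its range. All rows of that class are counted in $t$,
so $t>\varepsilon$ and again $\err(\hat g)\le t/\varepsilon$. For the columns,
transpose.
\end{proof}

\subsubsection{Consistency}

\begin{proof}[Proof of Theorem~\ref{T:finite}]
We always have $\max\{\err(\hat g),\err(\hat h)\}\le\Gamma r$. For $r\le\eta$ this
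follows from Propositions~\ref{P:fit} and~\ref{P:labels}, and for $r>\eta$ the right
side exceeds one. Take expectations and apply Lemma~\ref{L:noise} with
$V=vmn/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Choose $\eta>0$ so that the compact interval $I$ of points within $2\eta$ of
$\mathcal M_0$ lies in $\mathcal M$. Put $\beta=\max_I|f'|$ and $\kappa=\min_If''$,
which is positive by (C2). By (C1), there is a $\delta>0$ such that any two rows of
$M_0$, and any two columns, differ somewhere by at least $2\delta$. Since
$M/\rho\to M_0$, conditions (a) and (b) hold with these constants for all large~$n$.

By the choice of $\varepsilon$, the event $(c,d)\in\J$ has probability tending to
one. On this event apply Theorem~\ref{T:finite} conditionally on the classes, and
then average, using $\E\sqrt v\le\sqrt{\E v}$:
\[
  \E\bigl[\max\{\err(\hat g),\err(\hat h)\};\ (c,d)\in\J\bigr]
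  \le\frac{4\Gamma}{\varepsilon^2}\sqrt{\frac{(m+n)\,\E v}{\rho\,mn}}
  =O\bigl((\rho n)^{-1/2}\bigr).
\]
The last step uses (C4) and $n/m\to\gamma$. Markov's inequality gives the stated
rate, and $\rho n\to\infty$ by (C5).

Finally, if $\pi$ attains $\err(\hat g)$, then the entries $C_{ak}(\hat g)$ with
$a\ne\pi(k)$ sum to $\err(\hat g)$. So the distance from $C(\hat g)$ to the closed
set of column-permuted diagonal matrices tends to zero in probability, and every
limit point lies in that set. The same holds for $D(\hat h)$.
\end{proof}

\subsection{The sparsity condition}\label{S:limsup}

The following example is not part of the proof. It shows that (C5) cannot be read
with a $\limsup$, even when (C3) and (C6) are assumed.

Take $m=n$, $K=L=2$ and $f(x)=x^2/2$, and code the classes by signs. Let the $c_i$
be independent and uniform on $\{-1,1\}$, let $d_j=(-1)^j$, and put
\[
  X_{ij}=\rho\,c_id_j+\sqrt\rho\,\xi_{ij},\qquad
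  \rho=\begin{cases}1,&n\text{ even},\\ 1/n,&n\text{ odd},\end{cases}
\]
where the $\xi_{ij}$ are standard normal, independent of each other and of $c$.
Conditions (C1)--(C4) hold, and $\limsup\rho n=\infty$. Condition (C6) also holds,
since its left side is at most $n\,\E[\xi_{11}^2;\,|\xi_{11}|>t\sqrt n\,]\to0$.

Let $n$ be odd. Given $c$, the sums $U_i=\sum_jd_jX_{ij}$ are independent
$N(c_i,1)$ variables. So the proportion of rows with $|U_i|\le1$ tends in
probability to a constant $\theta>0$. Given $X$, the classes $c_i$ are independent,
with log-odds $2U_i$. On a row with $|U_i|\le1$, any guess based on $X$ is
therefore wrong with conditional probability at least $1/(1+e^2)$. Apply
Chebyshev's inequality, given $X$, to each of the two matchings of labels with
classes. It follows that every estimator has
$\err(\hat g)\ge\theta/(1+e^2)-o_P(1)$ along odd $n$.

\end{document}
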